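# UNIVERSALITY OF LINEAR OPTIMAL CONTROL PROBLEMS WITH MIXED RESTRICTIONS AND TWO INCOMMENSURABLE DELAYS, AND THE EXACT HORIZON AT WHICH IT BEGINS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear control systems with constant coefficients are considered on $[0,T]$, with finitely many linear restrictions on phase coordinates and controls, a phase delay $\tau$ and a control delay $\vartheta$. If $\tau/\vartheta$ is irrational and $T\ge\tau+\vartheta$, then one such system with integer coefficients is universal. Namely, every nonempty $L_2$-closed convex set of measurable functions $[0,T]\to[-1,1]^d$ is, for a suitable constant real initial function, exactly the set of the first $d$ coordinates of its admissible controls. If $\tau/\vartheta$ is rational or $T<\tau+\vartheta$, then some set of this kind is realized by no system.

In the first case every measurable function bounded by one is a coordinate of the unique optimal control of a fixed linear problem with the free right end, only the initial vector being varied. A similar assertion is proved for Lagrange multipliers.

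**Introduction.** For linear optimal problems one expects necessary conditions to lead to an explicit solution. Tsintsadze [1] derived from the Lagrange principle a maximum principle for linear problems with mixed restrictions and possibly incommensurable delays. He assumed the condition of generality, that is, linear independence of the control gradients of the active restrictions. He also proposed a procedure for solving the problems with the free right end, and observed that its first steps cannot always be carried out. This raises the question of what the solutions and multipliers of linear problems with mixed restrictions and delays can be.

The classical structure theorems give simple answers. Separated continuous linear programs with piecewise analytic data and bounded controls have piecewise analytic solutions [2], and this theory extends to networks with rational delays [3]. A related class with constant coefficients is solved by a finite simplex-type algorithm [4]. Commensurable delays can be removed by enlarging the phase space [5]. For incommensurable delays a maximum principle is known even for nonsmooth problems [6], but it gives no such description of solutions.

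Known irregular optimal controls are of two kinds. Constant data produce switchings accumulating at a point [7], [8], possibly in a chaotic order [9]. Arbitrary measurable controls occur for $C^\infty$ systems [10], where the irregularity is supplied by an arbitrary function in the equation. Closest in spirit to the present paper is the polynomial differential equation of Bournez and Pouly [11], whose solutions approximate any continuous function as the initial vector varies.

Theorem 1 below shows that, with two incommensurable delays and a horizon not shorter than their sum, one linear system represents exactly every closed convex set of controls bounded by one. The set is selected by finitely many real numbers, and both assumptions on the delays are necessary. Theorems 3 and 4 transfer this to optimal controls and to multipliers. In these two theorems the control gradients of the restrictions can be taken positively linearly independent. The condition of generality of [1] is not imposed; the remark at the end explains why. The initial vectors are chosen specially, and nothing is asserted about their perturbations.

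Several known ideas are used: Fuller's chattering [7], [8], infinitely many operations in finite time [12], storage of a sequence in a point of a Cantor set [13], Rokhlin–Kakutani towers, and the "big $M$" inequalities of integer programming. The length $\tau+\vartheta$ is the one in the theorem of Fine and Wilf on functions with two periods [14]. The main step is to spread the information released near one instant over the whole interval by linear restrictions alone.

**1. Statement of the Problem. The Main Theorem.** Let $\tau,\vartheta,T>0$. Consider the system

$$\dot x(t)=f(x(t),x(t-\tau),u(t),u(t-\vartheta)),\tag{1}$$

$$g(x(t),x(t-\tau),u(t),u(t-\vartheta))\le0,\tag{2}$$

$$x(t)=\varphi(t),\quad -\tau\le t\le0.\tag{3}$$

Here $f$ is a linear and $g$ an affine vector function of $(x,z,u,v)$, both with constant coefficients. A pair $x\in W^n_{1,1}[-\tau,T]$, $u\in L_1^r[-\vartheta,T]$ is an *admissible process* if it satisfies (3) and, almost everywhere on $[0,T]$, (1) and (2). As in [1], the control on $[-\vartheta,0]$ is not prescribed. The right end is free. Equalities are written as pairs of inequalities, and some coordinates of $g$ may be independent of the control. Put $\Pi=\{(x,z,u,v)\mid g\le0\}$.

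The restriction of $(u^1,\dots,u^d)$ to $[0,T]$ is called the *output* of the process. Denote by $\mathcal B_d[0,T]$ the set of measurable functions $[0,T]\to[-1,1]^d$ with the metric of $L_2$. Functions equal almost everywhere are identified. The measure of a set $E$ is $|E|$, and its indicator is $1_E$.

If $\Pi$ is bounded, the admissible controls form a bounded closed convex set in $L_2$. The set of outputs is then convex and weakly compact, hence closed. We determine when nothing more can be said about it.

**Theorem 1.** *For every $d\ge1$ the following assertions are equivalent:*

a) *$\tau/\vartheta$ is irrational and $T\ge\tau+\vartheta$;*

b) *every nonempty closed convex set $K\subset\mathcal B_d[0,T]$ is the set of outputs of some system* (1)–(3), *whose dimensions, real coefficients and initial function may depend on $K$;*

c) *there exist $f$ and $g$ with integer coefficients and bounded $\Pi$, depending only on $d,\tau,\vartheta,T$, with the following property. For every nonempty closed convex set $K\subset\mathcal B_d[0,T]$ there is $x_0\in R^n$ such that, for $\varphi\equiv x_0$, passage to the output is a one-to-one mapping of the set of admissible processes onto $K$, and all admissible controls vanish on $[-\vartheta,0)$.*

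Obviously c) implies b). Sections 2–4 prove that a) implies c), and Section 5 proves that b) implies a).

**2. Auxiliary Systems on a Circle.** In Sections 2–4 we assume a). Put $L=\tau+\vartheta$ and

$$\mathsf Rt=\begin{cases}t+\tau,&0\le t<\vartheta,\\ t-\vartheta,&\vartheta\le t<L.\end{cases}\tag{4}$$

Identify $[0,L)$ with a circle of length $L$. Then $\mathsf R$ is the rotation by $\tau$. It preserves measure, and all its forward and backward orbits are dense.

A *scheme* is a system

$$\dot x(t)=Bw(t),\quad x(0)=x_0,\quad \Lambda(x(t),w(t),w(\mathsf Rt))\le0\quad\text{a.e. on }[0,L),\tag{5}$$

where $B$ is an integer matrix and $\Lambda$ is an affine vector function with rational coefficients. The coordinates of $x$ and $w$ are called unknowns. Every derivative is made a coordinate of $w$, so differential equations can be treated as restrictions.

The restrictions always include two-sided bounds on each argument of $\Lambda$. We do not write these out. In every construction the intended values of an unknown are bounded independently of the function or set being represented, and we take a larger integer as its bound.

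A scheme *generates* a family of functions if, for each member of the family, there is $x_0$ such that (5) has exactly one solution and a fixed group of unknowns equals that member. Only $x_0$ may depend on the member. Schemes will be built by successively adding unknowns and restrictions, with the help of two rules.

*Rule 1 (conditional restrictions).* Let the arguments $\beta_1,\dots,\beta_m$ be confined to $[0,1]$, and let $\varepsilon\in\{0,1\}^m$. On the cube, $\sum|\beta_i-\varepsilon_i|$ is an affine function. For an affine function $\ell$, the phrase "$\ell\le0$ when $\beta=\varepsilon$" stands for the linear restriction

$$\ell\le M\sum_i|\beta_i-\varepsilon_i|,$$

where the integer $M$ bounds $|\ell|$. At every instant at which $\beta\in\{0,1\}^m$, this restriction means exactly what the phrase says.

*Rule 2 (selection of an extreme solution).* For an unknown $h\ge0$, the condition $\int_0^Lh\,dt\le a$ is expressed by a new phase coordinate $e$ with

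$$\dot e=-h,\quad e\ge0,\quad e(0)=a.$$

The number $a$ enters only the initial vector. Suppose that the old unknowns are already determined and that the restrictions on a new unknown $h\ge-M$ have a pointwise least solution $h^*$. Then the condition $\int(h+M)\,dt\le\int(h^*+M)\,dt$ leaves only $h=h^*$. A greatest solution is selected in the same way.

**Lemma 1.** *Let $0\le a\le t''-t'$. On $[t',t'']$ the system*

$$0\le\beta\le1,\quad\dot\xi=-\beta,\quad\dot\eta=-\xi,\quad\xi\ge0,\quad\eta\ge0\tag{6}$$

*with $\xi(t')=a$, $\eta(t')=a^2/2$ has exactly one solution. For it, $\beta=1_{[t',t'+a)}$ and $\xi(t'')=\eta(t'')=0$.*

*Proof.* We have $\xi(t)\ge\max\{a-(t-t'),0\}$, and the integral of the right-hand side is $a^2/2$. Since $0\le\eta(t'')=a^2/2-\int_{t'}^{t''}\xi\,dt$, equality holds throughout. The resulting functions satisfy (6). ∎

**3. Generation of an Arbitrary Measurable Function.** This section is devoted to the following assertion.

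**Theorem 2.** *If $\tau/\vartheta$ is irrational, then there is a scheme generating $\mathcal B_1[0,L]$.*

We need three lemmas. Define $\nu\in(0,1)$ by $\nu+\nu^{-1}=1+\sqrt5$, and put $\lambda=\nu^2$. Then $\lambda+\lambda^{-1}=4+2\sqrt5$, so $1/9<\lambda<1/8$. Let

$$t_k=L(1-\lambda^k),\quad I_k=(t_k,t_{k+1}),\quad k=0,1,\dots$$

The first lemma uses the self-similar solution of Fuller's problem with the absolute value as integrand.

**Lemma 2.** *There is a scheme generating the function $c$ equal to $0$ on $I_k$ for even $k$ and to $1$ on $I_k$ for odd $k$.*

*Proof.* Put

$$X(s)=\frac{s^2}2-\frac{2\lambda}{1+\lambda}\,s+\frac{\lambda^2}{1+\lambda^2},\quad\lambda\le s\le1.$$

Substitution gives $X(\lambda)=-\lambda^2X(1)$ and $X'(\lambda)=-\lambda X'(1)$. Hence the relation $X(\lambda s)=-\lambda^2X(s)$ extends $X$ to $[0,\infty)$ as a function with Lipschitz derivative and $X(0)=X'(0)=0$. Further,

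$$\frac{X(\nu)}\lambda=\frac12-\frac2{1+\sqrt5}+\frac1{4+2\sqrt5}=0.$$

The other root of the quadratic is $2\lambda\nu/(1+\lambda^2)<\lambda$. Therefore $X>0$ on $(\nu,\nu^{-1})$ and $X<0$ on $(\nu^3,\nu)$.

For $\Psi(s)=\lambda^{-1}X(\nu s)$ we obtain

$$\Psi''=\operatorname{sgn}X,\qquad X''=-\operatorname{sgn}\Psi\quad\text{a.e.}$$

Indeed, the first identity holds on $(\nu,\nu^{-1})$, the second holds on $(\lambda,1)$, and all four expressions change sign under $s\mapsto\lambda s$. Thus the functions $Q(t)=L^2X(1-t/L)$ and $P(t)=L^2\Psi(1-t/L)$ satisfy

$$\ddot P=\operatorname{sgn}Q,\quad \ddot Q=-\operatorname{sgn}P=(-1)^k\ \text{ on }I_k,\quad P(L)=\dot P(L)=0.$$

Consider the scheme

$$\ddot q=1-2c,\quad0\le c\le1,\quad -h\le q\le h,\quad\int_0^Lh\,dt\le\int_0^L|Q|\,dt,$$

with $q(0)=Q(0)$, $\dot q(0)=\dot Q(0)$. For any solution, two integrations by parts give

$$0\ge\int_0^L(h-|Q|)\,dt\ge\int_0^L\ddot P\,(q-Q)\,dt=\int_0^L(P\ddot q+|P|)\,dt\ge0.$$

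Since $P\ne0$ almost everywhere, $\ddot q=\ddot Q$. So $q=Q$, $h=|Q|$, and $c$ is as required. These functions do form a solution. ∎

Fix an integer $k_0\ge1$ with $3\cdot10^{-k_0}\le L(1-\lambda)$ and put

$$\kappa_k=10^{-k-k_0},\quad n_k=k+k_0+1,\quad J_k=(t_k+\kappa_k,\ t_k+2\kappa_k).\tag{7}$$

Since $\lambda>1/10$, we have $3\kappa_k\le|I_k|$.

**Lemma 3.** *There is a scheme which generates, for every set $A\subset\{0,1,\dots\}$, the indicator $\sigma$ of $\bigcup_{k\in A}J_k$, together with a function $a$ equal to $10^{-n_k}$ on each $J_k$.*

*Proof.* Let $\varepsilon_k=1_A(k)$ and $\omega_k=2\sum_{j\ge0}\varepsilon_{k+j}3^{-j}$. Then $\omega_k\in[0,1]$ if $\varepsilon_k=0$, and $\omega_k\in[2,3]$ if $\varepsilon_k=1$. Moreover,

$$\omega_{k+1}=3\omega_k-6\varepsilon_k.\tag{8}$$

Add to the scheme of Lemma 2 the unknowns $\sigma\in[0,1]$, $\beta\in[0,1]^3$ and the phase coordinates $\xi^p,\eta^p\in R^3$, $p=0,1$. For $\delta\in\{0,1\}^3$ write

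$$\sigma_\delta=(1-\delta_1)\delta_2\delta_3,\qquad F(\delta)=\tfrac1{10}(\delta_1,\ \delta_2,\ 3\delta_3-6\sigma_\delta).$$

When $c=p$, require each triple $(\beta_i,\xi_i^p,\eta_i^p)$ to satisfy (6). When $c=p$ and $\beta=\delta$, require

$$\sigma=\sigma_\delta,\quad\dot\xi_i^{1-p}=F_i(\delta),\quad\dot\eta_i^{1-p}=F_i(\delta)\,\xi_i^{1-p},\quad i=\overline{1,3}.\tag{9}$$

We claim that at the instant $t_k$, with $p\equiv k\pmod2$,

$$\xi^p=\kappa_k(1,2,\omega_k),\quad\eta_i^p=\tfrac12(\xi_i^p)^2,\quad\xi^{1-p}=\eta^{1-p}=0.\tag{10}$$

For $k=0$ this is our choice of the initial vector.

Suppose that (10) holds at $t_k$. By Lemma 1, on $I_k$ the function $\beta_i$ is the indicator of the initial interval of length $\xi_i^p(t_k)$, and $\xi^p,\eta^p$ vanish at $t_{k+1}$. Hence (9) applies almost everywhere on $I_k$ and determines the other unknowns. It gives $\sigma=\varepsilon_k1_{J_k}$ and $\eta_i^{1-p}=\frac12(\xi_i^{1-p})^2$ on $I_k$. By (8), it also gives $\xi^{1-p}(t_{k+1})=\kappa_{k+1}(1,2,\omega_{k+1})$. This proves (10) at $t_{k+1}$.

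The induction shows that the scheme has exactly one solution. Finally, put $a=\xi_1^0+\xi_1^1$. On $J_k$ one summand is zero and the other is $\kappa_{k+1}=10^{-n_k}$. ∎

So far the rotation has not been used. For a measurable set $E\subset\bigcup_kJ_k$ define

$$\mathcal T(E)=\bigcup_k\ \bigcup_{j=1}^{n_k}\mathsf R^j(E\cap J_k).$$

The sets in this union may overlap.

**Lemma 4.** *A scheme generating a family of pairs $(1_E,a)$, with $E\subset\bigcup_kJ_k$ and $a$ as in Lemma 3, can be extended so that it also generates $1_{\mathcal T(E)}$.*

*Proof.* Add an unknown $h$ with the restrictions

$$0\le h\le1,\qquad h(\mathsf Rt)\le10h(t),\qquad h(\mathsf Rt)\le a(t)\ \text{ when }1_E(t)=1.$$

Iteration shows that almost everywhere $h$ does not exceed

$$h^*(t)=\inf\Big(\{1\}\cup\{10^{\,j-1-n_k}\mid j\ge1,\ k\ge0,\ \mathsf R^{-j}t\in E\cap J_k\}\Big).$$

The function $h^*$ itself satisfies the restrictions, and we select it by Rule 2. It is at most $1/10$ on $\mathcal T(E)$ and equals $1$ elsewhere. Thus $1_{\mathcal T(E)}$ is the greatest function $b$ with $0\le b\le1$ and $b\le2(1-h^*)$. Apply Rule 2 once more. ∎

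*Proof of Theorem 2. Step 1: separation of the towers.* For a set $A$ to be chosen later, put

$$S=\bigcup_{k\in A}J_k,\quad E=S\setminus\mathcal T(S),\quad E_k=E\cap J_k,\quad b=1_{\mathcal T(E)}.$$

Applying in turn Lemma 3, Lemma 4, Rule 1 and again Lemma 4, we obtain a scheme, independent of $A$, which generates $b$. For $t\in E_k$ we have

$$b(t)=0,\quad b(\mathsf Rt)=\dots=b(\mathsf R^{n_k}t)=1,\quad b(\mathsf R^{n_k+1}t)=0.\tag{11}$$

The first equality follows from $\mathcal T(E)\subset\mathcal T(S)$, and the middle ones from the definition of $b$. If the last one fails, then $\mathsf R^{n_k+1}t=\mathsf R^jt'$ with $t'\in E_l$ and $1\le j\le n_l$. Thus $t'=\mathsf R^it$, where $i=n_k+1-j\le n_k$. If $i>0$, then $t'\in\mathcal T(S)$. If $i<0$, then $1\le-i\le n_l$ and $t\in\mathcal T(S)$. If $i=0$, then $l=k$ and $j>n_l$. All three cases are impossible.

By (11), the set where $b(t)=1$ and $b(\mathsf Rt)=0$ is exactly $\bigcup_k\mathsf R^{n_k}E_k$.

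*Step 2: the restrictions on the function to be generated.* Put $\alpha=\tau/L$. The numbers $(2+i)/(2-i)$ and $(3+2i)/(3-2i)$ have modulus one and rational real and imaginary parts. They are multiplicatively independent by unique factorization of Gaussian integers. Since $e^{2\pi i\alpha}$ is not a root of unity, at least one of them is multiplicatively independent of $e^{2\pi i\alpha}$. Call it $\gamma$.

Add a complex unknown $\rho$, that is, two real unknowns, with

$$\rho(t)=1\ \text{ when }b(t)=0,\qquad\rho(\mathsf Rt)=\gamma\rho(t)\ \text{ when }b(\mathsf Rt)=1.$$

By (11) there is exactly one solution, and $\rho=\gamma^j$ on $\mathsf R^jE_k$ for $0\le j\le n_k$.

Fix an integer $H>L$. Add unknowns $y,Y$ with $|y|\le1$, $\dot Y=y$, $Y(0)=0$, and require $Y(t)\ge H\operatorname{Re}\rho(t)$ when $b(t)=1$ and $b(\mathsf Rt)=0$. The last restriction means

$$Y\ge H\operatorname{Re}\gamma^{n_k}\quad\text{a.e. on }\mathsf R^{n_k}E_k,\quad k\in A.\tag{12}$$

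Let $\phi\in\mathcal B_1[0,L]$ and $\Phi(t)=\int_0^t\phi\,ds$. By Rule 2, it suffices to choose $A$ so that $\Phi$ is the least function $Y$ satisfying these restrictions.

*Step 3: the choice of $A$.* List as $V_1,V_2,\dots$ all nonempty open rectangles with rational vertices and sides parallel to the axes which lie in

$$\{(t,s)\mid0<t<L,\ -H<s<\Phi(t)\}.$$

We shall choose $A=\{k_1<k_2<\cdots\}$ so that, for $k=k_m$,

$$\mathsf R^{n_k}J_k\times\{H\operatorname{Re}\gamma^{n_k}\}\subset V_m,\tag{13}$$

$$|E_k|>0.\tag{14}$$

By Kronecker's theorem, multiplication by $(e^{2\pi i\alpha},\gamma)$ is a minimal rotation of the two-dimensional torus. Hence the integers $n\ge 0$ for which $(n\tau\bmod L,\ H\operatorname{Re}\gamma^n)$ lies in a fixed smaller rectangle concentric with $V_m$ form an infinite set with bounded gaps. On the circle, $J_k$ lies within distance $L\lambda^k$ of $0$. Therefore, for fixed $m$, the indices $k$ satisfying (13) also form an infinite set with bounded gaps.

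Call $k$ *good* if $\|j\alpha\|>\lambda^k$ for $1\le j\le n_k$, where $\|\cdot\|$ is the distance to the nearest integer. For good $k$, the set $\mathcal T(J_k)$ does not meet $J_k$ and is at a positive distance from $0$ on the circle.

If $D$ is the denominator of a convergent of $\alpha$, then $\|j\alpha\|>1/(2D)$ for $0<j<D$. For large $D$, all $k$ with $D/2\le k\le D-k_0-2$ are therefore good. Thus there are arbitrarily long runs of good indices, and for each $m$ infinitely many good indices satisfy (13).

Choose among them $k_1,k_2,\dots$ successively. For $m\ge2$ take $k_m>k_{m-1}$ so large that

$$J_{k_m}\cap\mathcal T(J_{k_l})=\varnothing\quad(l<m),\qquad n_{k_m}\kappa_{k_m}\le\tfrac13\kappa_{k_{m-1}}.$$

Then $J_{k_m}$ can meet $\mathcal T(J_{k_l})$ only for $l>m$. The total measure of these sets is at most

$$\sum_{l>m}n_{k_l}\kappa_{k_l}\le\tfrac13\sum_{l\ge m}\kappa_{k_l}\le\tfrac{10}{27}|J_{k_m}|.$$

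This proves (14).

By (13), $Y=\Phi$ satisfies (12). Suppose that another solution $Y$ is smaller than $\Phi$ somewhere. Both functions are continuous and $Y>-H$, so some $V_m$ lies strictly between their graphs. By (13) and (14), the inequality (12) then fails on a set of positive measure. Hence $\Phi$ is the least solution. ∎

**4. Proof of the Main Theorem for Incommensurable Delays.** For vector functions on $[0,L]$ write $\langle G,y\rangle=\sum_i\int_0^LG^iy^i\,dt$ and $\|G\|_1=\sum_i\int_0^L|G^i|\,dt$. Then $|\langle G,y\rangle|\le\|G\|_1$ for $y\in\mathcal B_d[0,L]$.

**Lemma 5.** *For every $d$ there is a scheme, with a group $y$ of $d$ coordinates of $w$, having the following property. For every nonempty closed convex $K\subset\mathcal B_d[0,L]$ there is $x_0$ such that passage to $y$ is a one-to-one mapping of the set of solutions onto $K$.*

*Proof. Step 1: programs.* Let $G_1,G_2,\dots$ list, each infinitely often, all step functions $[0,L]\to[-1,1]^d$ with rational interior break points and dyadic rational values. Consider the operations

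$$G\mapsto G/2,\qquad G\mapsto G\pm e_i1_{[0,s]},\tag{15}$$

where $e_i$ is a coordinate vector. The number $s\in[0,L]$ is called the address of the operation.

Each $G_m$ can be obtained from zero by a finite nonempty sequence of these operations, with all coordinates of all intermediate functions bounded by $3$. Indeed, a step function with values in $\{0,\pm1\}^d$ can be added one interval and one coordinate at a time, using $1_{(s,s']}=1_{[0,s']}-1_{[0,s]}$. If the starting function is bounded by $1$, the intermediate ones are bounded by $3$. This settles the case of integer values. If the values of $G$ are multiples of $2^{-j}$, $j\ge1$, write

$$G=\tfrac12(G'+\operatorname{sgn}G),\qquad G'=2G-\operatorname{sgn}G,$$

with the sign taken coordinatewise. The function $G'$ is bounded by $1$ and its values are multiples of $2^{1-j}$, so induction applies.

Fix such a sequence of operations for each $m$ and call it the $m$-th program.

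*Step 2: disjoint towers.* Let the $m$-th program have $p$ operations. Since forward orbits are dense, we can choose integers $1\le j_1<\dots<j_p=N_m$ and an interval $\Delta_m$ with the following property. For every $t\in\Delta_m$, the sum of the distances from $\mathsf R^{j_i}t$ to the address of the $i$-th operation is less than $1/m$. The distances are measured in $[0,L]$, and the sum is over the operations that have an address.

Shorten the intervals successively so that the sets $\mathsf R^j\Delta_m$, $0\le j\le N_m$, are disjoint for each $m$, and

$$(N_l+N_m+1)|\Delta_l|\le2^{-l}|\Delta_m|\quad\text{for }m<l.$$

Then the sets

$$C_m=\Delta_m\setminus\bigcup_{l>m}\ \bigcup_{j=-N_m}^{N_l}\mathsf R^j\Delta_l$$

have positive measure. All the sets $\mathsf R^jC_m$, $m\ge1$, $0\le j\le N_m$, are pairwise disjoint.

*Step 3: the scheme.* Introduce unknowns $y\in[-1,1]^d$, $Y$ and $\zeta$, with $\dot Y=y$, $Y(0)=0$. At each $t$ impose one of the equations

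$$\zeta(\mathsf Rt)=0,\quad\zeta(\mathsf Rt)=\zeta(t),\quad\zeta(\mathsf Rt)=\tfrac12\zeta(t),\quad\zeta(\mathsf Rt)=\zeta(t)\pm Y^i(t).\tag{16}$$

On $\mathsf R^{j_1}C_m,\dots,\mathsf R^{j_p}C_m$ use the equations corresponding to the successive operations of the $m$-th program. On the other sets $\mathsf R^jC_m$ with $1\le j\le N_m$ use the second equation. Everywhere else, in particular on each $C_m$, use the first.

There are finitely many equations in (16). The indicators of the sets on which they are to hold are generated by finitely many copies of the scheme of Theorem 2. So Rule 1 expresses this prescription by linear restrictions with constant coefficients.

Every backward orbit meets the set where the first equation is imposed. Thus for each $y$ there is exactly one solution $\zeta$. It is measurable and has the form $\zeta(t)=\langle\Gamma_t,y\rangle$, where $\Gamma_t$ does not depend on $y$. Since $Y^i(s)=\langle e_i1_{[0,s]},y\rangle$, the function $\Gamma_t$ is either zero or the result of an initial part of a program with perturbed addresses. Consequently,

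$$\|\Gamma_t\|_1\le3dL+1\ \text{ for all }t,\qquad\|\Gamma_t-G_m\|_1<1/m\ \text{ for }t\in\mathsf R^{N_m+1}C_m.\tag{17}$$

Put $s_K(G)=\sup_{y\in K}\langle G,y\rangle$. The function $t\mapsto s_K(\Gamma_t)$ is measurable because $K$ is separable. It is bounded by $3dL+1$, so one more copy of the scheme of Theorem 2 generates it up to a fixed integer factor. Impose the last restriction,

$$\zeta(t)\le s_K(\Gamma_t).\tag{18}$$

Every $y\in K$ satisfies (18). Let $y\in\mathcal B_d[0,L]\setminus K$. By the separation theorem, $\langle G,y\rangle-s_K(G)>0$ for some $G\in L_2$. This difference is positively homogeneous in $G$ and is Lipschitz with constant $2$ in the norm $\|\cdot\|_1$. So we may assume that $G$ occurs in our list.

Take $m$ with $G_m=G$ and with $2/m$ smaller than the difference. By (17), the inequality (18) fails on $\mathsf R^{N_m+1}C_m$, which has positive measure. Hence the possible functions $y$ are exactly the elements of $K$, and each determines all the other unknowns. ∎

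*Proof of the implication* a) ⇒ c). Let $N=\lceil T/L\rceil$. Extend each $y\in K$ by zero to $[0,NL]$ and put $y_j(t)=y(t+jL)$ for $0\le t<L$, $j=\overline{0,N-1}$. This identifies $K$ with a closed convex subset of $\mathcal B_{dN}[0,L]$. Take for it the scheme (5) of Lemma 5. We rewrite that scheme in the form (1)–(3) with a constant initial function.

By Lemma 1 on $[0,T]$, we can force three controls to equal $\chi_s=1_{[0,s)}$ for $s=\tau,\vartheta,L$. Rule 1 can then be used with them.

Require the whole vector $u(t-\vartheta)$ to vanish when $\chi_\vartheta=1$. Then all controls vanish on $[-\vartheta,0)$.

For a control $h$, let $S_sh(t)=h(t-s)$ for $t\ge s$ and $S_sh(t)=0$ for $t<s$. The function $S_\vartheta h$ is an argument of $g$, and we can set a new control equal to it. To obtain $S_\tau h$, add a control $h'$ and phase coordinates $p,q$ with zero initial functions and

$$\dot p=h,\quad\dot q=h',\quad q(t)=p(t-\tau).$$

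These relations hold exactly when $h'=S_\tau h$.

Now retain the equation $\dot x=Bw$, add a control $w'$, and require

$$\begin{aligned}&\Lambda(x,w,w')\le0&&\text{when }\chi_L=1,\\&w=w'=0&&\text{when }\chi_L=0,\\&w'=S_\vartheta w&&\text{when }\chi_L=1,\ \chi_\vartheta=0,\\&w=S_\tau w'&&\text{when }\chi_L=1,\ \chi_\tau=0.\end{aligned}$$

The third line gives $w'(t)=w(t-\vartheta)$ on $(\vartheta,L)$. The fourth gives $w'(t)=w(t+\tau)$ on $(0,\vartheta)$. By (4), together they say that $w'(t)=w(\mathsf Rt)$ on $[0,L)$. Thus the admissible processes correspond one-to-one to the solutions of the scheme.

Finally, add $d$ controls equal to $\sum_{j=0}^{N-1}(S_\tau S_\vartheta)^jy_j$ and place them first. They reproduce the original element of $K$.

All variables are bounded independently of $K$, so we may include bounds on all arguments of $g$. Each derivative is a control coordinate, so $f$ has integer coefficients. The coefficients of $g$ become integers after clearing denominators. Only the initial vector depends on $K$. ∎

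**5. The Case of Commensurable Delays or of a Short Interval.** We complete the proof of Theorem 1.

*Proof of the implication* b) ⇒ a). Suppose that a) fails. We first find a nonempty finite union $\Omega$ of open intervals, with closure in $(0,T)$, such that

$$t\in\Omega\iff t-s\in\Omega\qquad\text{for }s\in\{\tau,\vartheta\},\ s\le t\le T.\tag{19}$$

If $\tau$ and $\vartheta$ are integer multiples of some $h>0$, take $\Omega=(J+h\mathbb Z)\cap[0,T]$. Here $J\subset(0,T)$ is a short open interval whose closure misses $h\mathbb Z$ and $T+h\mathbb Z$.

Otherwise $\tau/\vartheta$ is irrational and $T<L$. The two points in (19) are then neighbours on an orbit of the rotation (4). Take $t^\circ\in(0,T)$ whose orbit misses $0$ and $T$. This orbit enters $(T,L)$ in both directions. Hence $t^\circ$ belongs to a finite maximal string $\mathsf R^jt^\circ$, $j'\le j\le j''$, of consecutive orbit points in $(0,T)$. For a short open interval $J\ni t^\circ$, the sets $\mathsf R^{j'-1}J$ and $\mathsf R^{j''+1}J$ lie in $(T,L)$, and $\Omega=\bigcup_{j=j'}^{j''}\mathsf R^jJ$ is as required.

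Let $(x,u)$ and $(x',u')$ be admissible processes of any system (1)–(3), with $x=x'$ on the finite set $\partial\Omega$. Replace $x$ by $x'$ on $\Omega$, and $u$ by $u'$ on $\Omega\cup(\Omega-\vartheta)$. The new trajectory is absolutely continuous. By (3) and (19), all four arguments of $f$ and $g$ are those of the second process for $t\in\Omega$, and those of the first for the other $t\in[0,T]$. So the spliced process is admissible.

Consider the set

$$K_0=\Big\{e_1\sum_{j\ge0}a_j(t/T)^j\ \Big|\ |a_j|\le2^{-j-1}\Big\}\subset\mathcal B_d[0,T].$$

It is compact, convex and infinite-dimensional, and it consists of analytic functions. Suppose that it is the set of outputs of a system (1)–(3).

The values of $x$ on $\partial\Omega$ define a linear mapping of processes into some $R^D$. Take $D+2$ affinely independent elements of $K_0$ and an admissible process for each. By Radon's theorem, two convex combinations of these processes, with disjoint sets of indices, have the same image in $R^D$. They are admissible, and their outputs $y,y'$ differ by affine independence.

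The spliced process has an output in $K_0$. This analytic function coincides with $y'$ on $\Omega$ and with $y$ on an interval outside $\Omega$. Hence $y=y'$, a contradiction. ∎

The same argument excludes $K_0$ as the set of outputs of the *optimal* processes for a linear integral functional, with the right end fixed or free. Splicing preserves the right end. The two complementary splices of optimal processes have the same total cost as those processes, so both are optimal.

**6. Optimal Problems with the Free Right End.** Consider the problem

$$\int_0^Tf^0(x(t),x(t-\tau),u(t),u(t-\vartheta))\,dt\to\min\tag{20}$$

under the restrictions (1)–(3), with a linear function $f^0$. We call the restrictions *regular* if there is $\bar u\in R^r$ such that all coordinates of $g_u\bar u$ are negative. The gradients $\operatorname{grad}_ug^j$ are then positively linearly independent, and (2) can be satisfied strictly for any $x,z,v$. In particular, there are no pure phase restrictions.

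**Theorem 3.** *Let $\tau/\vartheta$ be irrational, $T\ge\tau+\vartheta$ and $d\ge1$.*

a) *There exist $f^0,f,g$ with integer coefficients and regular restrictions having the following property. For every nonempty closed convex $K\subset\mathcal B_d[0,T]$ there is a constant initial function for which passage to the output maps the optimal processes one-to-one onto $K$. In particular, each measurable function $[0,T]\to[-1,1]^d$ is the output of the unique optimal process for some initial vector.*

b) *There exist $f,g$ with integer coefficients and bounded $\Pi$ (not necessarily regular) having the following property. For every convex lower semicontinuous functional $\mathcal J:\mathcal B_d[0,T]\to[-1,1]\cup\{+\infty\}$, not identically $+\infty$, there is a constant initial function for which*

$$T\mathcal J(y)=\min\Big\{\int_0^Tu^{d+1}dt\ \Big|\ (x,u)\text{ is admissible and has output }y\Big\}$$

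*for all $y\in\mathcal B_d[0,T]$, where $\min\varnothing=+\infty$.*

*Proof.* a) Take the system of Theorem 1, c). Add a scalar control $h$, replace (2) by

$$g^j\le h(t)\ \text{ for all }j,\qquad\pm h(t-\vartheta)\le h(t),$$

and minimize $\int_0^Th\,dt$. These restrictions are regular and imply $h\ge0$ on $[0,T]$. The functional vanishes exactly when $h=0$ on $[-\vartheta,T]$ and the remaining variables form an admissible process of the original system. Such processes exist, so they are precisely the optimal ones.

b) Apply Theorem 1, c), in dimension $d+1$, to the closed convex set of pairs $(y,s)$ in which $s$ is a constant function with $\mathcal J(y)\le s\le1$. ∎

For example, in a) one can take the indicator of a set which, like its complement, meets every interval in positive measure. The unique optimal control is then discontinuous everywhere, however it is changed on a null set.

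We turn to multipliers. Put $\mathcal H=f^0-(\psi|f)+(\mu|g)$. With $\psi_0=1$ and the right end free, the multiplier conditions of [1] are

$$\begin{gathered}\mu\ge0,\quad\mu_jg^j=0,\quad\psi(T)=0,\\ \dot\psi(t)=\mathcal H_x[t]+\mathcal H_z[t+\tau],\qquad\mathcal H_u[t]+\mathcal H_v[t+\vartheta]=0.\end{gathered}\tag{21}$$

Here $\psi\in W_{1,1}$ and $\mu\in L_\infty$. Brackets denote evaluation along the process, and terms evaluated beyond $T$ are omitted. In the next theorem the initial control is prescribed as well as the initial function.

**Theorem 4.** *Let $\tau/\vartheta$ be irrational, $T\ge\tau+\vartheta$ and $d\ge1$. There exist a system* (1)–(3) *with rational coefficients, regular restrictions, zero initial function and zero control on $[-\vartheta,0)$, and a constant matrix $Z$, having the following property. For every nonempty closed convex $K\subset\mathcal B_d[0,T]$ there is a linear function $f^0$ with constant real coefficients such that the zero process is optimal and*

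$$\{Z\mu\mid(\psi,\mu)\text{ satisfies }(21)\text{ along the zero process}\}=K.$$

*Proof.* Take $f$ and $\Pi$ from Theorem 1, c), and take $x_0$ corresponding to the set $\{y(T-\cdot)\mid y\in K\}$. Let $w_j=(x_j,z_j,u_j,v_j)$ be the vertices of $\Pi$. They are rational.

The new system has phase coordinates $p,q\in R^n$, controls $a,b\in R^n$, $e\in R^r$, $h\in R$, and equations $\dot p=a$, $\dot q=b$. It has one restriction for each vertex:

$$\big(p(t)+q(t-\tau)\,\big|\,f(w_j)\big)-(a|x_j)-(b|z_j)+(e(t)|v_j)-(e(t-\vartheta)|u_j)\le h.\tag{22}$$

These restrictions are regular, and all are active along the zero process. Put $f^0=h+(x_0|a+b)$.

Write $\bar w=(\bar x,\bar z,\bar u,\bar v)=\sum_j\mu_jw_j$ on $[0,T]$, and $\bar w=0$ beyond $T$. With $\psi=(\psi_1,\psi_2)$, the conditions (21) become

$$\begin{gathered}\mu_j\ge0,\quad\sum_j\mu_j=1,\quad\bar x=x_0-\psi_1,\quad\bar z=x_0-\psi_2,\quad\bar v(t)=\bar u(t+\vartheta),\\ \dot\psi_1(t)=f(\bar w(t)),\quad\dot\psi_2(t)=f(\bar w(t+\tau)),\quad\psi(T)=0.\end{gathered}\tag{23}$$

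Put $(x,z,u,v)(t)=\bar w(T-t)$ on $[0,T]$, and extend $x$ by $x_0$ and $u$ by zero to negative times. Then (23) says that

$$(x,z,u,v)\in\Pi,\quad\dot x=f(x,z,u,v),\quad x(0)=x_0,\quad z(t)=x(t-\tau),\quad v(t)=u(t-\vartheta).$$

So $(x,u)$ is an admissible process of the system of Theorem 1. Conversely, every such process gives a solution of (23): take for $\mu_j$ the barycentric coordinates in a fixed triangulation of $\Pi$ by its vertices. Thus the required equality holds if the $j$-th column of $Z$ consists of the first $d$ coordinates of $u_j$.

It remains to check optimality. Take a solution of (23) and any admissible process of the new system. Multiply (22) by $\mu_j$, sum over $j$ and integrate. The terms with $e$ cancel, and integration by parts gives

$$\int_0^Th\,dt\ge-\int_0^T\big[(a|\psi_1+\bar x)+(b|\psi_2+\bar z)\big]dt=-\int_0^T(x_0|a+b)\,dt.$$

Hence the functional is nonnegative, and the zero process is optimal. ∎

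Taking for $K$ a single function, we see that for regular restrictions the class $L_\infty$ for $\mu$ cannot be replaced by piecewise continuous functions or functions of bounded variation. This is so even when the data and the optimal process are constant.

*Remark.* For constant coefficients, the condition of generality, imposed at all points of $\Pi\ne\varnothing$, removes the mixed character of the restrictions. To see this, write $g=Cs+Du-g_0$ with $s=(x,z,v)$. Take $(s^0,u^0)\in\Pi$ with $u^0$ in a minimal face of $\{u\mid g(s^0,u)\le0\}$. The active rows of $D$ span its row space, and by the condition of generality they are independent.

Choose a matrix $W$ for which these rows of $C+DW$ vanish. Along $u=u^0+W(s-s^0)$ the corresponding restrictions stay active. If another restriction were nonconstant there, we could move inside $\Pi$ until one more restriction became active, contrary to independence. So $C+DW=0$, and (2) is a pure restriction on the new control $u-Ws$. Theorems 3 and 4 describe what becomes possible when linear independence is weakened to positive linear independence.
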